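# Random Features with Higher-Order Moment Matching: The Threshold for Realizing Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates reduce the error of a sampled kernel, but the corrected kernel need not be an inner product. Shen, Yang, and Wang showed that, in fixed dimension, whitening the frequencies reproduces the optimal quadratic controls inside a feature map. We determine when this is possible at every fixed order $t\ge2$ as the dimension $d$ grows. With $m$ samples, the optimal order-$t$ control variate estimator of the Gaussian kernel is within $o(m^{-1/2})$ of a feature map if and only if $m/d^{t-1}\to\infty$. For polynomial $m$, the least mean squared discrepancy has exact order $m^{-1}\min\{1,d^{t-1}/m\}$. The lower bound covers all feature maps, including infinite-dimensional ones. The upper bound is attained by $m$ equally weighted frequencies, each exactly Gaussian, which with high probability match all moments of degree at most $t$ exactly. For even $t$, the normalized squared distance from a Gaussian sample to the nearest moment-matched distribution drops from 2 to 0 at the same threshold.

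## 1 Introduction

Kernel methods become expensive on large data sets because they compare every pair of inputs. Random Fourier features (Rahimi and Recht 2007) replace these comparisons by inner products of explicit vectors built from $m$ sampled frequencies. The variance of the sample then determines how large $m$ must be.

Polynomial control variates remove a known part of this variance. However, they subtract correction terms from the kernel, and so they do not supply features. Shen, Yang, and Wang (2017) found a way around this at order two. They center and whiten the frequencies, and prove that the resulting kernel differs from the optimal quadratic control variate estimator by $o_p(m^{-1/2})$.

Their motivation is high-dimensional data, but their limit holds the dimension fixed. They also regard higher moments as generally unnecessary, although all the remaining variance lies in higher degrees. This leaves a basic question open: *when can control variates be realized by a feature map?*

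At order $t$ there are about $d^t/t!$ controls, and enforcing them by reweighting requires as many samples. We show that the threshold for feature maps is $d^{t-1}$.

- Above the threshold, a small random displacement of the sample matches all moments up to degree $t$ and reproduces the optimal controls. Unlike whitening, it is exactly unbiased for every integrable function.
- Below the threshold, no feature map reproduces the controls, whatever its form, dimension or cost.
- For all polynomial sample sizes, our upper and lower bounds agree up to a constant factor.

## 2 Background and Related Work

We begin with the estimators to be compared and then turn to earlier results.

### Monte Carlo Method and Control Variates

Let $\gamma=\mathcal N(0,I_d)$, and write $\nu(f)=\int f\,d\nu$. The symbol $\|\cdot\|$ denotes the $L^2(\gamma)$ norm of a function or the operator norm of a matrix. Let $h_\alpha$ be the orthonormal Hermite polynomials, $\mathcal P_t$ the polynomials of degree at most $t$, and $\pi$ the orthogonal projection onto $\mathcal P_t$. The order $t\ge2$ is fixed throughout. Put $e_c(w)=e^{-ic\cdot w}$.

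**Theorem 0 (Bochner 1933).** *The continuous positive definite functions on $\mathbb R^d$ are exactly the functions $c\mapsto\nu(e_c)$, where $\nu$ is a finite nonnegative measure.*

After rescaling the data, the Gaussian kernel is $k(x,y)=\gamma(e_{x-y})$. Let $w_1,\dots,w_m$ be independent samples from $\gamma$, with empirical measure $\mu_m$. The Monte Carlo estimator is $E_{MC}(f)=\mu_m(f)$. Using all centered polynomials in $\mathcal P_t$ as controls, with optimal coefficients, gives

$$E_{CV}(f)=\gamma(f)+\mu_m(f-\pi f).\tag{1}$$

Its variance is $\|f-\pi f\|^2/m$. In particular,

$$m\operatorname{Var}E_{CV}(e_c)=e^{-|c|^2}\sum_{k>t}\frac{|c|^{2k}}{k!}.\tag{2}$$

### Related Work

Moment matching and its relation to control variates go back to financial simulation (Barraquand 1995; Boyle, Broadie, and Glasserman 1997). The closest result to ours is Corollary 2 of (Shen, Yang, and Wang 2017). Liu (2025) treats general integrands at orders one and two. Eguchi (2026) shows that whitening agrees to first order with a reweighting method. These comparisons are all made in fixed dimension.

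A growing number of controls can be handled by reweighting. With $N$ controls, the equivalence theorem of (Portier and Segers 2019) requires $N=o(\sqrt m)$. The stable rules of (Migliorati and Nobile 2018) need about $N$ samples, up to a logarithm, and their weights may be negative.

Other methods replace the independent sample by quasi-random, orthogonal, quadrature-based or norm-coupled frequencies (Yang et al. 2014; Yu et al. 2016; Munkhoeva et al. 2018; Reid et al. 2025). Deterministic equal-weight Gaussian rules of degree $t$ with $O(d^{t-1})$ nodes are known, as are smaller rules in special cases or with signed weights (Kuperberg 2006; Dillon 2025). These constructions do not address equivalence to (1) for a given sample.

Several of our tools have predecessors. Steering a random walk through its covariance comes from discrepancy theory (Bansal 2010), and Gaussian couplings for linear constraints are studied in (Chewi et al. 2021). Lemma 1 is a quantitative block form of a construction in (Saunderson et al. 2012, Theorem 4.2). Lemma 2 contains a martingale form of a Gaussian Hölder inequality (Chen, Dafnis, and Paouris 2015). Lemma 3 uses the smoothing idea of (Oliveira 2016). Our lower bound uses an interpolating certificate in the manner of (Candès and Fernandez-Granda 2013). Estimates like (15) are known for Gaussian moment tensors (Al-Ghattas, Chen, and Sanz-Alonso 2025). We prove the versions that we need.

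## 3 Methodology

This section gives the sampling procedure, states the results, and explains their scope.

### Moment Matching

View each $w_j$ as the endpoint of a Brownian motion $B_j$ on $[0,1]$. For a function $f$, set

$$f_s(x)=\int f(x+\sqrt{1-s}\,w)\,d\gamma(w).$$

If $X_1,\dots,X_m$ are Brownian motions in a common filtration, however correlated, Itô's formula gives, for polynomial $f$,

$$S_s(f):=\sum_j\big(f_s(X_j(s))-\gamma(f)\big)=\int_0^s\langle u^f,dX\rangle,\qquad u^f_s=\big(\nabla f_s(X_j(s))\big)_j.\tag{3}$$

For $x=(x_1,\dots,x_m)\in\mathbb R^{md}$, let $\Pi(x)$ be the orthogonal projection onto

$$V(x)=\{(\nabla q(x_j))_j:q\in\mathcal P_t\}.$$

If the noise is orthogonal to $V(X(s))$, no moment error accumulates in (3). This space occupies a fraction of order $d^{t-1}/m$ of the available directions.

To preserve the marginals, we rescale the noise before projecting it. Given an orthogonal projection $\Pi$, solve the linear system

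$$\big((I-\Pi)\Lambda(I-\Pi)\big)_{jj}=I_d,\qquad j=1,\dots,m,\tag{4}$$

for a symmetric block diagonal matrix $\Lambda$ with $d\times d$ blocks. Put $\sigma[\Pi]=(I-\Pi)\Lambda^{1/2}$, so that $\sigma[0]=I$.

We apply this correction only at well-conditioned configurations. Define

$$\phi=(h_\alpha)_{|\alpha|\le t-1},\qquad \Gamma(y)=\frac1m\sum_j\phi(y_j)\phi(y_j)^\top,\qquad h=d+\log m,$$

$$\mathcal G=\{y:\ \max_j|y_j|^2<2bh,\ \ \Gamma(y)\succ aI\}.$$

Here $a=9^{-t}/40$, and $b$ is a constant chosen in Lemma 3. Write $Y(s)=X(s)/\sqrt s$.

> **Algorithm 1: Random Features with Order-$t$ Moment Matching**
>
> 1. **Inputs:** samples $w_1,\dots,w_m$; order $t$; number of steps $n$.
> 2. Draw independent Brownian bridges $B_j$ from $0$ to $w_j$, and set $X(0)=0$.
> 3. For $s=0,1/n,\dots,1-1/n$:
>    - take $\Pi=\Pi(X(s))$ if $s>0$ and $Y(s)\in\mathcal G$, and $\Pi=0$ otherwise;
>    - set $X(s+1/n)=X(s)+\sigma[\Pi]\,(B(s+1/n)-B(s))$.
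> 4. **Output:** $\tilde w_j=X_j(1)$ and the features $x\mapsto m^{-1/2}(e^{-ix\cdot\tilde w_j})_{j\le m}$.

Exact matching uses a continuous version, denoted by $n=\infty$. Fix $A\ge1$ and put $s_0=m^{-8A-7}$. Run $dX=\sigma[\Pi_s]\,dB$ in three phases.

1. Until time $s_0$, take $\Pi_s=0$. Let $p^*$ be a centered polynomial of unit norm in $\mathcal P_t$ such that $S_{s_0}(p)=0$ for all $p\in\mathcal P_t$ orthogonal to $p^*$.
2. Until $S_s(p^*)$ hits zero, let $\Pi_s$ project onto $\{u_s^p:p\in\mathcal P_t,\ p\perp p^*\}$.
3. Afterwards, take $\Pi_s=\Pi(X(s))$.

From the first time $s\ge s_0$ at which $Y(s)\notin\mathcal G$, if there is one, use $\Pi_s=0$ instead. In both versions, define $E_{MM}(f)=m^{-1}\sum_jf(\tilde w_j)$ with $\tilde w_j=X_j(1)$.

### Theoretical Analysis

**Definition 1.** *A random feature map is a jointly measurable map $Z$ from $\mathbb R^d$ to a separable complex Hilbert space. It may depend on the sample and on additional randomness.*

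**Definition 2.** *For $r>0$, the realization gap is*

$$\Delta=\inf_Z\ \sup_{|x-y|\le r}\ m\,\mathbb E\big|\langle Z(x),Z(y)\rangle-E_{CV}(e_{x-y})\big|^2.$$

Thus $\Delta\to0$ means that some feature map reproduces the control variate estimator up to $o(m^{-1/2})$. We first show that moment matching does so.

**Theorem 1.** *For $t\ge2$ and $A\ge1$, there are $b,\varepsilon_0,C>0$ such that the following holds. Suppose*

$$\varepsilon:=(d+\log m)^{t-1}/m\le\varepsilon_0,\qquad n\in\{1,2,\dots,\infty\}.$$

*(a) Each $\tilde w_j$ has law exactly $\gamma$, and $\mathbb E|\tilde w_j-w_j|^2\le C\varepsilon d$.*

*(b) If $n=\infty$, then with probability at least $1-m^{-A}$ we have $E_{MM}(p)=\gamma(p)$ for all $p\in\mathcal P_t$.*

*(c) For every $f\in L^2(\gamma)$,*

$$\sqrt{m\operatorname{Var}E_{MM}(f)}\le(1+C\varepsilon)\|f-\pi f\|+C(n^{-1/2}+m^{-A})\|f\|.$$

*(d) For every $f$ with $f,\nabla f\in L^2(\gamma)$,*

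$$m\,\mathbb E|E_{MM}(f)-E_{CV}(f)|^2\le C(\varepsilon+1/n)\|\nabla f\|^2.$$

Since $\|\nabla e_c\|=|c|$, part (d) bounds the gap. No other feature map improves its order.

**Theorem 2.** *For $t\ge2$, $r>0$ and $K\ge1$, there are $c_0,C,d_0>0$ such that, whenever $d\ge d_0$ and $1\le m\le d^K$,*

$$c_0\min\{1,d^{t-1}/m\}\le\Delta\le C\min\{1,d^{t-1}/m\}.$$

**Corollary 1.** *Let $d\to\infty$, with $m=m(d)$ arbitrary. Then $\Delta\to0$ if and only if $m/d^{t-1}\to\infty$.*

Indeed, if the ratio diverges then $\varepsilon\to0$, and Theorem 1 applies. Otherwise Theorem 2 applies along a subsequence on which the ratio is bounded.

The same threshold governs how far the frequencies must move. Let $W_2$ be the quadratic Wasserstein distance.

**Theorem 3.** *Let $t$ be even, and let $\mathcal M_t$ be the set of probability measures that agree with $\gamma$ on $\mathcal P_t$. As $d\to\infty$, in probability,*

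$$\frac1d\inf_{\nu\in\mathcal M_t}W_2^2(\mu_m,\nu)\longrightarrow\begin{cases}0&\text{if }m/d^{t-1}\to\infty,\\2&\text{if }m/d^{t-1}\to0.\end{cases}$$

The value 2 is the cost of discarding the sample and drawing independent Gaussian vectors.

### Discussions

Moving the frequencies saves a factor of order $d$ over reweighting them. The vector $(h_\alpha(w_j))_{|\alpha|\le t}$ almost surely avoids any given proper subspace. Hence, if $m<\binom{d+t}{t}$, these $m$ vectors and the target moment vector are linearly independent. No choice of real weights then matches the moments.

Some failure probability in Theorem 1(b) is unavoidable. Exact second moments force $|\tilde w_j|^2\le md$, while a Gaussian vector is unbounded.

Theorem 1(c) applies to every square-integrable Gaussian integrand, including those of softmax and arc-cosine features. It also applies to any spectral probability measure written as a measurable image of $\gamma$, with the controls taken in the Gaussian variable. Each step of Algorithm 1 is linear algebra of size polynomial in $m$, and $\lceil1/\varepsilon\rceil$ steps attain the rate in Theorem 2. We have not optimized the constants or the running time.

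The lower bounds concern reproducing (1) and staying near the given sample. They do not rule out small variance from a structured rule that ignores the sample.

## 4 Proofs

We prove the three theorems in order.

### Proof of Theorem 1

Constants here depend only on $t$ and $A$. We choose $b$ first and then take $\varepsilon_0$ small. Since $\varepsilon\ge1/m$, this also makes $m$ large. All martingales refer to the natural filtration of $B$, which is unconditionally a standard Brownian motion.

We use Gaussian hypercontractivity in the form $\gamma(q^4)\le9^k\gamma(q^2)^2$ for $q\in\mathcal P_k$. By density and separation of real and imaginary parts, it suffices to prove (c) and (d) for real polynomials.

**Lemma 1.** *Let $\Pi$ be an orthogonal projection with $\max_j\|\Pi_{jj}\|\le\kappa\le1/12$. Then (4) has a unique solution, and $\|\Lambda-I\|\le4\kappa$. The matrix $\sigma=\sigma[\Pi]$ satisfies*

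$$(\sigma\sigma^\top)_{jj}=I_d,\qquad\|\sigma_{jj}-I_d\|\le5\kappa,\qquad|\sigma^\top u-u|\le4\kappa|u|+|\Pi u|,$$

$$\tfrac23|(I-\Pi)u|^2\le|\sigma^\top u|^2\le(1+4\kappa)|(I-\Pi)u|^2.$$

*Proof.* For symmetric block diagonal $D$, let $T(D)$ be the block diagonal part of $\Pi D+D\Pi-\Pi D\Pi$. Since $-\|D\|\Pi\preceq\Pi D\Pi\preceq\|D\|\Pi$, we have $\|T(D)\|\le3\kappa\|D\|$. Equation (4) reads $\Lambda-T(\Lambda)=I$. Its solution is $\sum_{k\ge0}T^k(I)$, which is within $3\kappa/(1-3\kappa)\le4\kappa$ of $I$. The remaining claims follow from $\sigma^\top=\Lambda^{1/2}(I-\Pi)$ and $\sigma_{jj}=(I_d-\Pi_{jj})\Lambda_{jj}^{1/2}$. ∎

The inequality $h_\alpha(w)^2\le C\prod_i(1+w_i^2)^{\alpha_i}$, where here $w_i$ denotes a coordinate, gives $|\phi(w)|^2\le C(d+|w|^2)^{t-1}$. Therefore

$$R:=\max_{|w|^2\le2bh}|\phi(w)|^2\le C\varepsilon m.$$

Suppose $x/\sqrt s\in\mathcal G$ and $q\in\mathcal P_t$. Write $(\partial_iq)(\sqrt s\,w)=\theta_i\cdot\phi(w)$. Then

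$$|\nabla q(x_j)|^2\le R\sum_i|\theta_i|^2,\qquad\sum_j|\nabla q(x_j)|^2\ge am\sum_i|\theta_i|^2.\tag{5}$$

For any orthogonal projection, $\|\Pi_{jj}\|$ is the maximum of $|v_j|^2$ over unit vectors $v$ in its range. So every projection used by the algorithm satisfies Lemma 1 with

$$\kappa=R/(am)\le C\varepsilon\le1/12.$$

By (5), the subspaces used in each continuous phase have constant dimension near the closure of $\mathcal G$. The coefficients are therefore smooth and bounded, and each stopped equation has a strong solution. For finite $n$, interpolate by holding $\sigma$ constant during each step.

In both versions, $(\sigma\sigma^\top)_{jj}=I_d$. By Lévy's characterization, **each $X_j$ is a standard Brownian motion**. This proves the first claim of (a).

Let $f^{[k]}$ be the Hermite component of degree $k$. The identity $(h_\alpha)_s(\sqrt s\,w)=s^{|\alpha|/2}h_\alpha(w)$ gives

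$$N_f(s):=\mathbb E|\nabla f_s(X_j(s))|^2=\sum_{k\ge1}ks^{k-1}\|f^{[k]}\|^2.$$

Thus $N_f$ is nondecreasing, $\int_0^1N_f=\operatorname{Var}_\gamma f$, $N_f(1)=\|\nabla f\|^2$, and $N_f'=\sum_iN_{\partial_if}$.

**Lemma 2.** *For $0<s\le1$, $F\in L^2(\gamma)$ and any polynomial $q$,*

$$\operatorname{Var}\sum_jF(Y_j(s))\le(1+4\kappa)m\|F\|^2,\qquad\mathbb E\,e^{-\sum_jq(Y_j(s))^2}\le\gamma(e^{-2q^2})^{m/2}.$$

*Proof.* We use only $(\sigma\sigma^\top)_{jj}=I_d$ and $\|\sigma\|^2\le1+4\kappa\le2$. These conditions survive Brownian scaling, so we may take $s=1$. The first bound follows from (3), the Itô isometry and density.

For the second, let $M_j(s)=(e^{-2q^2})_s(X_j(s))$. These are positive bounded martingales. Write $dM_j=M_jv_j\cdot dX_j$. The drift of $\prod_jM_j^{1/2}$, divided by its value, is

$$-\tfrac14|v|^2+\tfrac18|\sigma^\top v|^2\le0.$$

The product is thus a supermartingale. Compare its expectations at times 0 and 1. ∎

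**Lemma 3.** *Put $\delta_m=m^{-4A-2}$. For suitable $b\ge4$ and $\varepsilon_0$, we have $\Pr(Y(s)\notin\mathcal G)\le\delta_m$ for each $s\in(0,1]$, and*

$$\Pr\big(Y(s)\notin\mathcal G\text{ for some }s\in[s_0,1]\big)\le\delta_m.$$

*Proof.* Fix $s$, and write $\Gamma=\Gamma(Y(s))$. Let $q=\theta\cdot\phi$ with $|\theta|\ge1$. Hypercontractivity and the Paley–Zygmund inequality give $\gamma(q^2\ge1/2)\ge9^{1-t}/4$. Hence $\gamma(e^{-2q^2})\le e^{-40a}$. By Lemma 2 and Markov's inequality,

$$\Pr(\theta^\top\Gamma\theta\le10a)\le e^{-10am}.\tag{6}$$

Let $\mathcal B$ be the event that $\operatorname{tr}\Gamma\le R$ and $\lambda_{\min}(\Gamma)<2a$. Draw an independent $\theta\sim\mathcal N(0,(a/R)I)$, and condition on a matrix $\Gamma$ in this event.

The coordinate of $\theta$ along a bottom eigenvector lies in $[1,2]$ with probability at least $e^{-2R/a}$. Independently, its orthogonal part satisfies $\theta_\perp^\top\Gamma\theta_\perp\le2a$ with probability at least $1/2$. When both occur, $|\theta|\ge1$ and $\theta^\top\Gamma\theta\le10a$. Fubini's theorem and (6) yield

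$$\Pr(\mathcal B)\le2e^{2R/a-10am}\le2e^{-5am}.$$

Let $\mathcal G_0=\{y:\max_j|y_j|^2\le bh,\ \Gamma(y)\succeq2aI\}$. Since $\gamma(|w|^2\ge bh)\le2^{d/2}e^{-bh/4}\le m^{-b/4}$,

$$\Pr(Y(s)\notin\mathcal G_0)\le m^{1-b/4}+2e^{-5am}.\tag{7}$$

We may assume $bh\le m$. On the unit neighborhood of $\mathcal G_0$ in the norm $\max_j|y_j|$, the Lipschitz constant of $\Gamma$ is then at most a power of $m$ depending only on $t$. So the $m^{-k}$-neighborhood of $\mathcal G_0$ lies in $\mathcal G$ for some $k=k(t)$.

Take a grid of mesh $m^{-k'}$ in $[s_0,1]$. By the Brownian maximal inequality, outside an event of probability $e^{-m}$, every $X_j$ is bounded by $m$ and oscillates by at most $m^{1-k'/2}$ on each cell. Each $Y_j$ then oscillates by less than $m^{-k}$, provided $k'=k'(t,A)$ is large. Apply (7) at the grid points. Since $k'$ does not depend on $b$, taking $b$ large proves both claims. ∎

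**Exact matching.** Let $n=\infty$. During phase 2, $S_s(p)$ remains zero for $p\perp p^*$. During phase 3, $S_s(p)$ is constant for all $p\in\mathcal P_t$. All moments are therefore matched if phase 2 ends and $Y$ stays in $\mathcal G$.

Since $\dim\mathcal P_t\le m^2$,

$$\mathbb E\,S_{s_0}(p^*)^2=m\sum_{1\le|\alpha|\le t}s_0^{|\alpha|}\le m^3s_0=\delta_m^2.$$

By Lemma 1 and (5), the quadratic variation of $S_s(p^*)$ grows during phase 2 at rate at least

$$\tfrac23\min_{p\perp p^*}|u_s^{p^*-p}|^2\ge\tfrac23am\min_{p\perp p^*}N_{p^*-p}(s)\ge\tfrac23ams^{t-1}.$$

If phase 2 lasts until time 1, this variation exceeds 1. By time change and reflection, a continuous martingale started at $x$ accumulates variation 1 without hitting zero with probability at most $|x|$. Together with Lemma 3, this bounds the failure probability by $2\delta_m$ and proves (b).

**Variance.** We claim that, for every $n$ and $p\in\mathcal P_t$,

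$$\mathbb E\,S_1(p)^2\le Cm(1/n+m^{-2A})\|\nabla p\|^2.\tag{8}$$

For $n=\infty$, Cauchy–Schwarz and hypercontractivity bound the left side by $C\delta_m^{1/2}m^2\operatorname{Var}_\gamma p$, which suffices.

For finite $n$, put $\bar s=\lfloor ns\rfloor/n$. Since $u_s^f$ is a martingale for every polynomial $f$,

$$\int_0^1\mathbb E|u_s^f-u_{\bar s}^f|^2ds=m\int_0^1\big(N_f(s)-N_f(\bar s)\big)ds\le\frac mn\|\nabla f\|^2.\tag{9}$$

Also, $\sigma_s^\top u_{\bar s}^p=0$ unless $\bar s=0$ or $Y(\bar s)\notin\mathcal G$. These exceptions contribute at most $Cm(1/n+\delta_m^{1/2})\|\nabla p\|^2$ to $\int\mathbb E|\sigma_s^\top u^p_{\bar s}|^2ds$, again by Cauchy–Schwarz and hypercontractivity. The Itô isometry now gives (8).

Apply Lemma 2 to $f-\pi f$ and (8) to $\pi f$. Since $\|\nabla\pi f\|^2\le t\|f\|^2$, this proves (c).

**Equivalence.** Two further estimates are needed.

**Lemma 4.** *For every polynomial $F$,*

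$$\mathbb E\big(F_s(X_j(s))-F_s(B_j(s))\big)^2\le10\kappa sN_F(s).\tag{10}$$

*For every polynomial $g\perp\mathcal P_t$ and $s>0$,*

$$\mathbb E\big[\mathbf 1_{\{Y(s)\in\mathcal G\}}|\Pi(X(s))u_s^g|^2\big]\le C\varepsilon mN_g(s).\tag{11}$$

*Proof.* We prove (10) by induction on the degree, constants being trivial. Put $v=\nabla F_s(X_j(s))$ and $v'=\nabla F_s(B_j(s))$. The derivative of the left side is

$$\mathbb E\big[|v|^2+|v'|^2-2v^\top\sigma_{jj}v'\big]\le\mathbb E|v-v'|^2+10\kappa N_F(s)\le10\kappa\big(sN_F'(s)+N_F(s)\big).$$

The last step applies the induction hypothesis to each $\partial_iF$. Integration gives (10).

For (11), set $g_i(w)=(\partial_ig_s)(\sqrt s\,w)$ and

$$T_i=\sum_j\phi(Y_j(s))\,g_i(Y_j(s))\,\mathbf 1_{\{|Y_j(s)|^2<2bh\}}.$$

On $\{Y(s)\in\mathcal G\}$, in the notation of (5), the inner product of $u_s^g$ with $(\nabla q(X_j(s)))_j$ is $\sum_i\theta_i\cdot T_i$. Hence

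$$|\Pi(X(s))u_s^g|^2\le\frac1{am}\sum_i|T_i|^2.$$

Lemma 2 bounds the total variance of the $T_i$ by $2mRN_g(s)$. Moreover, $g_i\perp\mathcal P_{t-1}$, so the mean of $T_i$ comes only from the truncation. By Cauchy–Schwarz,

$$\sum_i|\mathbb ET_i|^2\le m^2\gamma\big(|\phi|^2\mathbf 1_{\{|w|^2\ge2bh\}}\big)N_g(s)\le Cm^2d^{t-1}m^{-b/4}N_g(s).$$

Both bounds are at most $C\varepsilon m^2N_g(s)$, which proves (11). ∎

Applying (10) to the coordinate functions completes (a).

Now let $g=f-\pi f$, $u_s=u_s^g$ and $u'_s=(\nabla g_s(B_j(s)))_j$. Then

$$m\big(E_{MM}(f)-E_{CV}(f)\big)=S_1(\pi f)+\int_0^1\langle\sigma_s^\top u_s-u_s',dB\rangle.$$

Lemma 1 gives

$$|\sigma_s^\top u_s-u'_s|\le4\kappa|u_s|+|\Pi_su_s|+|u_s-u'_s|.$$

The first and third terms have integrated mean square at most $C\varepsilon m\|\nabla g\|^2$, using (10) with $F=\partial_ig$ for the third.

If $n=\infty$, (11) bounds the middle term. This is because $\Pi_s$ either vanishes or projects onto a subspace of $V(X(s))$ with $Y(s)\in\mathcal G$. If $n<\infty$, use $|\Pi_su_s|\le|\Pi_su_{\bar s}|+|u_s-u_{\bar s}|$ with (9) and (11). The Itô isometry and (8) prove (d). ∎

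### Proof of Theorem 2

Constants now depend on $t,r,K$, and $d$ is large. We may assume that $K\ge t$ is an integer.

For the upper bound, note that $\varepsilon\asymp d^{t-1}/m$. If $\varepsilon\le\varepsilon_0$, use Theorem 1(d). Otherwise use the original features, for which $m\mathbb E|E_{MC}(e_c)-E_{CV}(e_c)|^2\le1$.

The idea of the lower bound is as follows. A positive measure that shares the high-degree harmonics of the sample must concentrate near the sampled directions. It must then share the degree-$t$ harmonics too, but $E_{CV}$ removes these.

**Spherical harmonics.** Write $w=\sqrt d\,y\,u$ with $y\ge0$ and $|u|=1$, choosing any fixed $u$ at the origin. Likewise write $w_i=\sqrt d\,y_iu_i$, and put $\rho_i=u\cdot u_i$.

Let $\mathcal H_\ell$ be the spherical harmonics of degree $\ell$, of dimension $D_\ell\asymp d^\ell$. Let $\|\cdot\|_2$ be the norm for the uniform probability measure on the sphere. The reproducing kernel of $\mathcal H_\ell$ is $D_\ell G_\ell(u\cdot v)$, where Laplace's formula states that

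$$G_\ell(\rho)=\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,\zeta\big)^\ell.\tag{12}$$

Here $\zeta$ is one coordinate of a uniform point of $S^{d-2}$. It is symmetric, with $\mathbb E\zeta^2=1/(d-1)$ and $\mathbb E\zeta^{2k}\le C_kd^{-k}$.

We also use Bernstein's inequality: along a great circle, the $k$th derivative of a polynomial of degree $\ell$ is at most $\ell^k$ times its supremum on the sphere.

Set $\delta=d^{-K}$ and $L=12K+2$. Let $L'\in\{L,L+1\}$ have the parity of $t$.

**Lemma 5.** *Suppose $m\le d^K$ and $|u_i\cdot u_j|\le d^{-1/3}$ for $i\ne j$. Let $P\in\mathcal H_t$ satisfy $\|P\|_\infty\le M$. There are $U\in\mathcal H_L$ and $Q\in\mathcal H_{L'}$ such that:*

*(i) $\|U\|_\infty\le C$, $\ \|Q\|_\infty\le CM$, $\ d^{L/2}\|U\|_2\le C\sqrt m$, and $d^{L'/2}\|Q\|_2\le CM\sqrt m$;*

*(ii) $|U(u_i)-1|\le C\delta$ and $|Q(u_i)-P(u_i)|\le CM\delta$ for every $i$;*

*(iii) $|P-Q|\le CM(1-U+C\delta)$ on the whole sphere.*

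*Proof.* Let $g_i$ be the tangential gradient of $P$ at $u_i$, so $|g_i|\le tM$. Define

$$U=\sum_iG_L(\rho_i),\qquad Q=\sum_iQ_i,\qquad Q_i=P(u_i)G_{L'}(\rho_i)+(g_i\cdot u)\frac{G'_{L'}(\rho_i)}{G'_{L'}(1)}.$$

The last term is a tangential derivative of $G_{L'}(u\cdot v)$ in $v$, so it belongs to $\mathcal H_{L'}$. Expanding (12) gives, for $\ell\in\{L,L+1\}$,

$$G_\ell'(1)\ge1,\qquad|G_\ell(\rho)|+|G_\ell'(\rho)|\le C\chi(\rho),\qquad\chi(\rho):=|\rho|^{L-1}+d^{-(L-1)/2}.$$

Fix $u$, and order the indices by decreasing $|\rho_i|$. The Gram matrix of any $k$ of the $u_i$ has norm at most $1+kd^{-1/3}$. Thus $\sum_{i\le k}\rho_i^2\le1+kd^{-1/3}$, and $\rho_k^2\le1/k+d^{-1/3}$. Since $md^{-(L-1)/6}\le\delta$,

$$\sum_{i>k}\chi(\rho_i)\le C\Big(\frac1{k+1}+\delta\Big)\qquad(k\ge0).\tag{13}$$

The case $k=0$ gives the supremum bounds in (i). The reproducing property and Bernstein's inequality then give

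$$D_L\|U\|_2^2=\sum_iU(u_i)\le Cm,$$

$$D_{L'}\|Q\|_2^2=\sum_i\Big(P(u_i)Q(u_i)+\frac{g_i\cdot\nabla Q(u_i)}{G'_{L'}(1)}\Big)\le CmM^2.$$

Put $z=1-\rho_1^2$, and write $u=\rho_1u_1+\sqrt z\,v$ with $|v|=1$. For $i>1$ we have $|\rho_i|\le d^{-1/3}+\sqrt z\,|v\cdot u_i|$. Applying (13) to $v$ with $k=0$ yields

$$\sum_{i>1}\chi(\rho_i)\le C(z^2+\delta).\tag{14}$$

Taking $u$ to be a sampled direction proves (ii).

The polynomial $P-Q_1$ and its tangential gradient vanish at $u_1$, and by parity at $-u_1$. Its supremum is at most $CM$. Bernstein's inequality and Taylor's theorem give $|P-Q_1|\le CMz$. With (14), we obtain $|P-Q|\le CM(z+\delta)$.

It remains to show that $U\le1-z/4+C\delta$. The complex number in (12) has modulus at most 1. Bounding the modulus of its $L$th power by its second and fourth powers gives

$$G_L(\rho)\le1-(1-\rho^2)/2,\qquad G_L(\rho)\le\rho^4+C/d.$$

The first bound and (14) give $U\le1-z/2+C(z^2+\delta)$. This suffices when $z\le z_0$, for a small constant $z_0>0$. For $z>z_0$, use the second bound and (13) with $k=\lceil d^{1/6}\rceil$. Uniformly in $u$,

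$$U\le\rho_1^2(1+kd^{-1/3})+o(1)=1-z+o(1)\le1-z/4.\qquad∎$$

**The test polynomial.** From now on, take $P(u)=\sum_iG_t(\rho_i)$. We claim that

$$\mathbb E\|P\|_\infty\le C\big(1+\sqrt{m/d^{t-1}}\big).\tag{15}$$

For fixed $u$, the variable $\xi=\sqrt d\,\rho_i$ satisfies $\mathbb Ee^{\xi^2/4}\le\sqrt2$ and $|\xi|\le\sqrt d$. By (12), the centered variable $H=d^{t/2}G_t(\rho_i)$ satisfies $|H|\le C(1+|\xi|^t)$. For $|\lambda|\le c_1d^{1-t/2}$ with $c_1$ small, it follows that $|\lambda H|\le1+\xi^2/8$. Hence

$$\mathbb Ee^{\lambda H}\le1+\lambda^2\mathbb E\big[H^2e^{|\lambda H|}\big]\le e^{C\lambda^2}.$$

By Bernstein's inequality, $\|P\|_\infty$ is at most twice the maximum of $|P|$ on a geodesic $1/(2t)$-net. Such a net can be chosen with at most $C^d$ points. Therefore $d^{t/2}\mathbb E\|P\|_\infty\le C(d/\lambda+m\lambda)$. The choice $\lambda=\min\{c_1d^{1-t/2},\sqrt{d/m}\}$ proves (15).

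**From a feature map to a measure.** Fix a random feature map $Z$, and let $\Delta_Z$ be its supremum in Definition 2. We may assume $\Delta_Z\le1$. Let $g$ be the square root of the $\mathcal N(0,T^2I_d)$ density, and define

$$k_0(c)=\int\langle Z(x+c),Z(x)\rangle\,g(x+c)g(x)\,dx.$$

Since $\mathbb E|Z(x)|^2\le2$, the function $gZ$ is almost surely square integrable. So $k_0$ is continuous and positive definite. By Theorem 0, $k_0(c)=\nu(e_c)$ for a finite measure $\nu\ge0$.

We have $\int g(x+c)g(x)\,dx=e^{-|c|^2/(8T^2)}$ and $\mathbb E|E_{CV}(e_c)|^2\le2$. For $T$ large, Minkowski's inequality gives

$$\mathbb E|k_0(c)-E_{CV}(e_c)|^2\le2\Delta_Z/m+e^{-d}\qquad(|c|\le r).$$

For all other $c$, the left side is bounded by a constant, because $|k_0(c)|\le k_0(0)$.

Put $J=2K$ and $\tau=r^2/(4J)$. Let $\gamma_k=\mathcal N(0,k\tau I_d/d)$, with $\gamma_0$ the point mass at zero, and set

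$$\mathcal E^2=\sum_{k=0}^J\int|k_0(c)-E_{CV}(e_c)|^2\,d\gamma_k(c).$$

Since $\gamma_k(|c|>r)\le e^{-d/2}$,

$$\mathbb E[m\mathcal E^2]\le C(\Delta_Z+me^{-d/2}).\tag{16}$$

Extend $H\in\mathcal H_\ell$ to a homogeneous harmonic polynomial. Completing the square and using the mean value property gives Hecke's identity

$$\int H(c)e_c(w)\,d\gamma_k(c)=(-ik\tau)^\ell d^{-\ell/2}H(u)\,y^\ell\vartheta(y)^k,\qquad\vartheta(y):=e^{-\tau y^2/2}.\tag{17}$$

For $\ell\le L+1$, we also have $\gamma_k(H^2)\le C\|H\|_2^2$.

To remove the radial factor, regard $y^{-\ell}\vartheta^{-1}$ as a function of $\vartheta$. Let $R_\ell$ be its Taylor polynomial of degree $J-1$ at $\vartheta(1)$, and put

$$\beta_\ell(y)=y^\ell\vartheta(y)R_\ell(\vartheta(y)),\qquad\omega(y)=(\vartheta(y)-\vartheta(1))^J\ge0.$$

Then $|\beta_\ell-1|\le C\omega$ on $[0,\infty)$. Near $y=1$ this is Taylor's theorem. Elsewhere $\beta_\ell$ is bounded and $\omega$ is bounded below. Moreover, $\omega\le C|y^2-1|^J$, so $\|\omega\|\le Cd^{-J/2}=C\delta$.

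For each fixed sample, $E_{CV}$ is integration against a finite signed measure. Apply $\nu-E_{CV}$ to (17) and use Cauchy–Schwarz. Simultaneously for all $H\in\mathcal H_\ell$ with $1\le\ell\le L+1$, we obtain

$$|\nu(H(u))-E_{CV}(H(u)\beta_\ell(y))|\le Cd^{\ell/2}\|H\|_2\,\mathcal E+C\|H\|_\infty\,\nu(\omega).\tag{18}$$

The case $\ell=0$ of (17) similarly gives

$$|\nu(1)-1|\le\mathcal E,\qquad\nu(\omega)\le|E_{CV}(\omega)|+C\mathcal E.\tag{19}$$

Below, $P$, $Q$ and $U$ are always evaluated at the direction $u$.

**The effect of the controls.** If $\ell>t$, then $H(u)\beta_\ell(y)$ is orthogonal to $\mathcal P_t$. On such functions $E_{CV}$ equals $\mu_m$.

If $\ell=t$, the projection of $H(u)\beta_t(y)$ onto $\mathcal P_t$ is $\alpha H(u)y^t$, where $\alpha$ minimizes $\|\beta_t-\alpha y^t\|$. Put $\xi_j=\beta_t(y_j)-\alpha y_j^t$. Then $\mathbb E\xi_j^2\le\|\beta_t-y^t\|^2\le C/d$.

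Write $G_t(u\cdot v)=\langle\psi(u),\psi(v)\rangle$, where $\psi$ has unit norm and mean zero. Radii and directions are independent, so Cauchy–Schwarz gives

$$\mathbb E|E_{CV}(P\beta_t)|=\frac1m\mathbb E\Big|\Big\langle\sum_i\psi(u_i),\sum_j\xi_j\psi(u_j)\Big\rangle\Big|\le Cd^{-1/2}.\tag{20}$$

In contrast, $\mu_m(P)=1+\frac2m\sum_{i<j}G_t(u_i\cdot u_j)$. The summands are centered and pairwise uncorrelated, so this has mean 1 and variance at most $2/D_t$.

**Conclusion.** The separation assumption of Lemma 5 fails with probability at most $m^2e^{-d^{1/3}/2}$. By Markov's inequality, (15), (16), (20) and $\|\omega\|\le C\delta$, there is therefore an outcome on which it holds together with

$$\|P\|_\infty\le M:=C\big(1+\sqrt{m/d^{t-1}}\big),\qquad\mu_m(P)\ge\tfrac12,\qquad|E_{CV}(P\beta_t)|\le\tfrac14,$$

$$\mu_m(\omega)+|E_{CV}(\omega)|\le C\delta,\qquad m\mathcal E^2\le C(\Delta_Z+me^{-d/2}).$$

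Fix this outcome, take $M\ge1$, and put $\eta=\sqrt m\,\mathcal E+\delta$. The reproducing property gives $D_t\|P\|_2^2=\sum_iP(u_i)\le mM$. Apply (18) and (19) to $P$, $Q$ and $U$. Using Lemma 5(i) and (ii), we find

$$\nu(P)\le\tfrac14+CM\eta,\qquad\nu(Q)\ge\tfrac12-CM\eta,\qquad\nu(U)\ge1-C\eta.$$

Because $\nu$ is nonnegative, we may integrate Lemma 5(iii):

$$\tfrac14-CM\eta\le\nu(Q-P)\le CM\,\nu(1-U+C\delta)\le CM\eta.$$

Hence $\eta\ge1/(CM)$, and so

$$\min\{1,d^{t-1}/m\}\le C\eta^2\le C(\Delta_Z+me^{-d/2}+d^{-2K}).$$

The left side is at least $d^{-K}$, so the last two terms can be absorbed for large $d$. Taking the infimum over $Z$ completes the proof. ∎

### Proof of Theorem 3

The limit 0 follows from Theorem 1(a) and (b).

Suppose $m=o(d^{t-1})$, and keep the notation of the preceding proof. We have $\mu_m(y^2)\to1$ in probability, and $\nu(y^2)=1$ for $\nu\in\mathcal M_t$. An independent coupling with $\nu=\gamma$ gives the upper bound $2+o_p(1)$. Conversely, Hölder's inequality gives

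$$d^{-1}W_2^2(\mu_m,\nu)\ge\mu_m(y^2)+1-2\mu_m(y^2)^{1/2}\,\nu\big(y^t\max_i\rho_i^t\big)^{1/t}.$$

It suffices to show that the last integral tends to zero in probability, uniformly in $\nu$. For $t=2$, it is at most $\sum_i\nu(y^2\rho_i^2)=m/d$.

Let $t\ge4$ be even, and fix $\eta\in(0,1)$. Expanding (12) shows that $G_t\ge-Cd^{-t/2}$ and $|G_t(\rho)-\rho^t|\le C/d$. Put $P^{(i)}=P-G_t(\rho_i)$. For fixed $u$, Bernstein's tail bound for independent centered variables bounded below gives

$$\Pr\big(P^{(i)}(u)<-\eta\big)\le\exp\Big(-\frac{\eta^2}{C(md^{-t}+\eta d^{-t/2})}\Big).$$

The exponent divided by $d$ tends to $-\infty$. A union bound therefore shows that, with probability tending to one, every $P^{(i)}$ is at least $-\eta$ on an $\eta^2$-net of the sphere.

By (15), with probability at least $1-C\eta$ we also have $\|P\|_\infty\le1/\eta$. All the $P^{(i)}$ are then $(2t/\eta)$-Lipschitz. On both events, $P^{(i)}\ge-C\eta$ everywhere, and hence

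$$\max_i\rho_i^t\le P(u)+C(\eta+1/d).$$

Both $y^tP(u)$ and $y^t$ belong to $\mathcal P_t$. Their integrals under any $\nu\in\mathcal M_t$ are $0$ and $\gamma(y^t)\le C$, respectively. Thus $\nu(y^t\max_i\rho_i^t)\le C(\eta+1/d)$. Let $d\to\infty$ and then $\eta\to0$. ∎

## 5 Conclusions and Discussions

For the Gaussian kernel, optimal polynomial control variates of order $t$ can be realized by a feature map exactly when $m/d^{t-1}\to\infty$. In that regime, moment matching realizes them with no extra frequencies, no weights and no bias. For polynomial sample sizes, it does so at the best rate available to any feature map.

Three questions remain open: the sharp constants when $m$ is proportional to $d^{t-1}$, the behavior when $t$ grows with $d$, and whether Algorithm 1 has an implementation fast enough for large-scale use.
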